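# How Much Can a Loss Function Speed Up Learning Unstable Dynamical Systems?

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient descent is exponentially slow at fitting an unstable linear system with the squared error, and the time-weighted logarithmic loss has been proposed as a remedy. We determine how much any change of loss can achieve when the observations are noisy. Let $\alpha_1\ge\dots\ge\alpha_u>0$ be the growth rates of the unstable modes, and let each term of the loss be an arbitrary measure of the misfit between the model and at most $r$ observations. For almost every system, the best such loss takes $\varepsilon^{-2(\alpha_p/\alpha_u-1)}$ steps to learn the unstable eigenvalues to accuracy $\varepsilon$ from a nearby initialization, up to factors polynomial in the horizon. Here $p=\min(\lceil r/2\rceil,u)$. In particular, at the accuracy the data permit, no per-sample loss improves on the exponent known for the squared error. The matching upper bound comes from a loss on logarithms of Hankel determinants, which reaches that accuracy in polynomially many steps when $r=2u-1$.

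## 1 Introduction

Instability makes a trajectory informative. If a mode grows like $e^{\alpha t}$ and is observed in bounded noise until time $T$, the data determine its eigenvalue to within roughly $e^{-\alpha T}$.

The same growth obstructs training. Nar, Xue and Dai (2020) showed that the squared error forces an exponentially small learning rate. Their local analysis indicates that an unstable mode of rate $\alpha_j$ takes about $e^{2(\alpha_1-\alpha_j)T}$ steps to learn in the presence of a faster mode of rate $\alpha_1$. They introduced the time-weighted logarithmic loss, proved a milder necessary condition on its learning rate, and recovered all modes in noise-free experiments. Three questions remain.

1. The logarithmic loss reduces the weight of late samples, which are the most informative ones. Can a better loss keep both the speed and the information?
2. If not, what is the exact trade-off between steps and accuracy?
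3. What changes if each term of the loss may examine several samples together?

In this work, we answer these questions by optimizing over the loss function itself.

### 1.1 Our contributions

1. We show that every per-sample loss needs $\varepsilon^{-2(\alpha_1/\alpha_j-1)}$ steps, up to logarithms, to learn an unstable mode of rate $\alpha_j$ to accuracy $\varepsilon$. The bound holds for the nonlinear iteration, at any fixed noise level, and for arbitrary sampling instants. The loss may even be designed with knowledge of the true system.
2. For almost every system, we show that terms reading $r$ observations can at best replace $\alpha_1$ by $\alpha_{\lceil r/2\rceil}$. These observations may come from any times, outputs and trajectories.
3. We construct a loss that attains this exponent for every $r$. Hence, with $u$ real unstable modes, near-optimal accuracy is reachable in polynomially many steps if and only if $r\ge 2u-1$.

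These results concern gradient descent on the state-space parameters. They do not say that identification is hard for other algorithms.

### 1.2 Related works

The closest work is Nar et al. (2020), which builds on the analysis of stable systems by Hardt et al. (2018). Ribeiro et al. (2020), Aceituno et al. (2025) and Farenga and Manzoni (2026) describe how squared-error landscapes deteriorate with the horizon. They respond, respectively, with multiple shooting, a tuned horizon, and velocity matching. Floryan (2024) shows that low-energy directions are learned slowly under the one-step squared error. Each of these works studies particular objectives. We know of no earlier bound for this problem that holds across all losses of a given order.

In linear regression, Needell et al. (2016) and Jambulapati et al. (2020) give guarantees in which reweighting trades statistical error for speed. Chen et al. (2018) derive iteration lower bounds for convex problems from algorithmic stability and statistical indistinguishability. Our argument has a similar two-point structure, but it uses no convexity, and it fixes the system before the loss is chosen.

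Extracting poles from Hankel determinants goes back to Hadamard and to Rutishauser's qd algorithm (see Henrici, 1974). Our convergence proof combines a Łojasiewicz-type length estimate with a version of the tangential cone condition of Hanke et al. (1995).

## 2 Problem Formulation

The parameter is $\theta=(A,C,s_1,\dots,s_K)$, with $A\in\mathbb R^{n\times n}$, $C\in\mathbb R^{m\times n}$ and $s_k\in\mathbb R^n$. It carries the Euclidean norm. Trajectory $k$ is sampled on a finite set $\mathcal T_k\subset[0,\infty)$. An *observation* is a triple $o=(a,k,t)$ with $1\le a\le m$ and $t\in\mathcal T_k$, and the model predicts
$$y_o(\theta)=(Ce^{At}s_k)_a .$$
Fix the true parameter $\theta^\star$ and a noise level $\sigma>0$. A *data set* is any $x$ with $|x_o-y_o(\theta^\star)|\le\sigma$ for all $o$.

We assume that $A^\star$ has distinct eigenvalues $\lambda_1,\dots,\lambda_n$, with real parts $\alpha_1\ge\dots\ge\alpha_n$ and spectral projectors $E_1,\dots,E_n$. Exactly $u\ge1$ of the real parts are positive. We also assume $E_1s_k^\star\ne0$ for every $k$. Constants, including those hidden in $\lesssim$ and $O(\cdot)$, depend only on $\theta^\star$, $\sigma$ and the dimensions.

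A *loss* is a finite sum
$$L(\theta;x)=\sum_B f_B(\theta;x_B),\qquad f_B\ge0,\qquad f_B(\theta;y_B(\theta))=0\ \text{ for all }\theta, \tag{1}$$
where each $B$ is a set of observations and $x_B$ is the restriction of $x$ to $B$. Thus a term must vanish when the model reproduces the observations it reads. We consider two classes.

1. In a **per-sample loss**, each $B$ consists of outputs of one trajectory at one instant. The squared error, the time-weighted logarithmic loss and all their reweightings are examples.
2. In a **loss of order $r$**, each $B$ is any set of at most $r$ observations. For example, the squared residuals of the recursion given by the characteristic polynomial of $e^A$ form a loss of order $n+1$.

Gradient descent is the iteration $\theta_{q+1}=\theta_q-\delta\nabla_\theta L(\theta_q;x)$. Let $\mathcal B_\rho$ be the open ball of radius $\rho$ about $\theta^\star$. The rate $\delta>0$ is *admissible on* $\mathcal B_\rho$ if, for every data set, each $f_B(\cdot;x_B)$ has a $\beta_B$-Lipschitz gradient there and
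$$\delta\sum_B\beta_B\le1 .$$
This is the usual step-size rule for finite sums. Section 6 treats the full range of linearly stable rates.

We say that gradient descent **learns $\lambda_j$ to accuracy $\varepsilon$ in $N\ge1$ steps** if $\delta$ is admissible on $\mathcal B_{\sqrt\varepsilon}$ and, for every data set and every $\theta_0\in\mathcal B_{\sqrt\varepsilon}$, the matrix $A_N$ has an eigenvalue within $\varepsilon$ of $\lambda_j$. Requiring success only on this small ball makes the lower bounds stronger.

## 3 Learning with Per-Sample Losses

For $0<\alpha_j<\alpha_p$, define
$$\Gamma_{p,j}(\varepsilon)=\varepsilon^{-2(\alpha_p/\alpha_j-1)}\,\big(\log(1/\varepsilon)\big)^{-2\alpha_p/\alpha_j}.$$

**Theorem 1.** *Let $0<\alpha_j<\alpha_1$. There are $c,\varepsilon_0>0$ such that the following holds for all sampling instants, all per-sample losses and all $\varepsilon\le\varepsilon_0$. If gradient descent learns $\lambda_j$ to accuracy $\varepsilon$ in $N$ steps, then*
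$$N\ge c\,\Gamma_{1,j}(\varepsilon).$$

*Proof.* See Appendix A. ∎

The proof starts the algorithm at a model whose $j$-th eigenvalue is wrong by $2\varepsilon$. Noise can make this model fit the early samples exactly. Each late sample contradicts it, but any single late sample can be fitted by a tiny change in the fastest mode. Every term of the loss is therefore almost minimized, and the iterates barely move.

**Remark 1.** Suppose that all samples lie in $[0,T]$. Shifting $\alpha_j$ by a small multiple of $e^{-\alpha_jT}/T$ changes no observation by more than $\sigma$, so no estimator can resolve such a shift. To come within a polynomial factor of this limit, Theorem 1 requires $T^{-O(1)}e^{2(\alpha_1-\alpha_j)T}$ steps. The exponent that Nar et al. (2020, Remark 1) found for the squared error is thus a lower bound for every per-sample loss.

**Remark 2.** Noise is needed only to hide the early samples. If no sample precedes a large time $t_0$ and $\varepsilon\le1/t_0$, the proof with $\tau=t_0$ uses exact data. It gives $N\gtrsim t_0^{-2}e^{2(\alpha_1-\alpha_j)t_0}$ for every mode with $\alpha_j<\alpha_1$, stable or not.

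## 4 Learning with Losses of Higher Order

From now on, $\mathcal T_k=\{1,\dots,T\}$, and "almost every" refers to Lebesgue measure on $\theta^\star$.

A term that reads several observations can cancel the fastest modes. The next theorem shows that each cancellation costs two observations, however they are chosen.

**Theorem 2.** *There is $b=b(n)\ge1$ such that, for almost every $\theta^\star$, there are $c,T_0>0$ with the following property. Let $T\ge T_0$, $\varepsilon\le T^{-b}$ and $0<\alpha_j<\alpha_p$. If gradient descent on a loss of order $2p$ learns $\lambda_j$ to accuracy $\varepsilon$ in $N$ steps, then*
$$N\ge c\,T^{-2b}\,\Gamma_{p,j}(\varepsilon).$$

*Proof.* See Appendix B. ∎

The main step shows that the first $p$ modes can absorb errors in any $2p$ observations at once, with gain about $e^{\alpha_pt}$ at time $t$. For real modes and a single scalar trajectory, this is a quantitative form of Descartes' rule of signs. Our proof also covers oscillating modes, several outputs and several trajectories.

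## 5 Learning with the Logarithmic Hankel Loss

Let $x(t)$ and $y(t)$ be the observed and predicted first output of the first trajectory. Define
$$D_i[x](t)=\det\big[x(t+l+l')\big]_{l,l'=0}^{i-1},\qquad F(\xi)=\operatorname{sign}(\xi)\log(1+|\xi|),$$
with $D_0=1$. For instance, $D_2[x](t)=x(t)x(t+2)-x(t+1)^2$. The determinant $D_i$ typically grows at rate $\alpha_1+\dots+\alpha_i$, so its logarithm responds to the $i$-th mode as strongly as to the first.

Fix $1\le p\le u$ and a positive integer $\tau\le T-2u+1$. For $l=1,\dots,2u$, put $i_l=\min(\lceil l/2\rceil,p)$ and $t_l=\tau+l+1-2i_l$. The *logarithmic Hankel loss* is
$$L(\theta;x)=\sum_{l=1}^{2u}\frac1{t_l^2}\Big(F\big(D_{i_l}[y](t_l)\big)-F\big(D_{i_l}[x](t_l)\big)\Big)^2. \tag{2}$$
It has order $2p-1$, and the last sample read by its $l$-th term is $x(\tau+l-1)$. It depends on the system only through the integer $u$. For $p=1$, it is the loss of Nar et al. (2020) restricted to $2u$ consecutive samples.

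**Theorem 3.** *There is $\kappa=\kappa(n)$ such that the following holds for almost every $\theta^\star$ and all sufficiently large $\tau$. For the loss (2), the rate $\delta=\tau^{-4\kappa}$ is admissible on $\mathcal B_{\tau^{-\kappa}}$. For every data set and every $\theta_0\in\mathcal B_{\tau^{-2\kappa}}$, gradient descent converges to a point of zero loss. Moreover, whenever*
$$N\ge\tau^{7\kappa}e^{2(\alpha_p-\alpha_u)\tau},$$
*the matrix $A_N$ has an eigenvalue within $\tau^{3\kappa}e^{-\alpha_j\tau}$ of $\lambda_j$ for each $j\le u$.*

*Proof.* See Appendix C. ∎

With $p=u$ and $\tau=T-2u+1$, polynomially many steps bring every unstable eigenvalue within a polynomial factor of its own limit in Remark 1. The other choices of $p$ and $\tau$ give the rest of the trade-off.

**Corollary 1.** *Let $N_r(\varepsilon,T)$ be the least number of steps, over all losses of order $r$ and all admissible rates, in which gradient descent learns $\lambda_1,\dots,\lambda_u$ to accuracy $\varepsilon$. Put $p=\min(\lceil r/2\rceil,u)$. For almost every $\theta^\star$, all large $T$, and $T^{4\kappa}e^{-\alpha_uT}\le\varepsilon\le T^{-b}$,*
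$$T^{-O(1)}\,\varepsilon^{-2(\alpha_p/\alpha_u-1)}\ \le\ N_r(\varepsilon,T)\ \le\ T^{O(1)}\,\varepsilon^{-2(\alpha_p/\alpha_u-1)} .$$

*Proof.* The lower bound is trivial if $\alpha_p=\alpha_u$. Otherwise $r\le2p$, and Theorem 2 applies with $j=u$. For the upper bound, use Theorem 3 with $\tau=\lceil\alpha_u^{-1}\log(T^{3\kappa}/\varepsilon)\rceil$. For large $T$ we have $\tau\le T-2u+1$. Also $\tau\lesssim\log(1/\varepsilon)$, so $\sqrt\varepsilon\le\tau^{-2\kappa}$. ∎

Exponentially small error is therefore attainable in polynomially many steps exactly when $\alpha_p=\alpha_u$. For almost every system, this means $r\ge2u-1$ if $\lambda_u$ is real, and $r\ge2u-3$ if it is not.

## 6 Discussion

**Random noise, large steps and momentum.** Theorems 1 and 2 use worst-case noise and admissible rates. In the small-noise limit, both restrictions can be removed. Suppose the terms are jointly $C^2$ near $(\theta^\star,y(\theta^\star))$, and let $H$ be the Hessian of $L$ in $\theta$ at that point. Consider
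$$\theta_{q+1}=\theta_q-\delta\nabla_\theta L(\theta_q;x)+\mu(\theta_q-\theta_{q-1}),\qquad\theta_{-1}=\theta_0,\quad 0\le\mu<1 .$$
Let $\hat\alpha(\theta_0,x)$ be the real part of the eigenvalue of $A_N$ near $\lambda_j$. If $\theta^\star$ and the exact data receive independent Gaussian perturbations with vanishing standard deviation $\varsigma$, then $(\hat\alpha-\alpha_j)/\varsigma$ is asymptotically normal with standard deviation $\|\nabla\hat\alpha(\theta^\star,y(\theta^\star))\|$.

**Theorem 4.** *In Theorems 1 and 2, with integer sampling, replace the assumption that $\lambda_j$ is learned by $\|\nabla\hat\alpha(\theta^\star,y(\theta^\star))\|\le\varepsilon$ together with the stability condition $\delta\lambda_{\max}(H)\le2(1+\mu)$. Then the same lower bounds hold for $N$ if $\mu=0$, and for $N^2$ for every $\mu$.*

*Proof.* See Appendix D. ∎

**Scope.** Theorem 3 is local, and we have not optimized its polynomial factors. The lower bounds do not cover preconditioned or second-order methods, models with additional free states, or a state estimator that reads the whole trajectory. They are consistent with the experiments of Nar et al. (2020), where exact early samples already determine the system.

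## 7 Conclusion

A per-sample loss can accelerate the learning of a slower unstable mode only by giving up accuracy, and the growth rates fix the exponent of this exchange. Every two additional observations per term remove one fast mode from the exponent. The logarithmic Hankel loss attains the resulting limit at every order. Whether this limit is attainable from a random initialization remains open.

## References

- P. V. Aceituno, J. W. Miller, N. Marti, Y. Farag and V. Boussange. Temporal horizons in forecasting: a performance-learnability trade-off. *TMLR*, 2025.
- Y. Chen, C. Jin and B. Yu. Stability and convergence trade-off of iterative optimization algorithms. arXiv:1804.01619, 2018.
- N. Farenga and A. Manzoni. Learning to evolve by matching velocities. arXiv:2611.00448, 2026.
- D. Floryan. On instabilities in neural network-based physics simulators. arXiv:2406.13101, 2024.
- M. Hanke, A. Neubauer and O. Scherzer. A convergence analysis of the Landweber iteration for nonlinear ill-posed problems. *Numer. Math.* 72, 1995.
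- M. Hardt, T. Ma and B. Recht. Gradient descent learns linear dynamical systems. *JMLR* 19, 2018.
- P. Henrici. *Applied and Computational Complex Analysis*, Vol. 1. Wiley, 1974.
- A. Jambulapati, J. Li, C. Musco, A. Sidford and K. Tian. Fast and near-optimal diagonal preconditioning. arXiv:2008.01722, 2020.
- K. Nar, Y. Xue and A. M. Dai. Learning unstable dynamical systems with time-weighted logarithmic loss. arXiv:2007.05189, 2020.
- F. L. Nazarov. Local estimates for exponential polynomials and their applications to inequalities of the uncertainty principle type. *Algebra i Analiz* 5(4), 1993.
- D. Needell, N. Srebro and R. Ward. Stochastic gradient descent, weighted sampling, and the randomized Kaczmarz algorithm. *Math. Program.* 155, 2016.
- A. H. Ribeiro, K. Tiels, J. Umenberger, T. B. Schön and L. A. Aguirre. On the smoothness of nonlinear system identification. *Automatica* 121, 2020.

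## A Proof of Theorem 1

We first show that the algorithm is slow whenever each term, taken alone, can be fitted nearby.

**Lemma 1.** *Let $\delta$ be admissible on $\mathcal B_\rho$, let $x$ be a data set, and suppose that $\mathcal B_\rho$ contains the closed ball of radius $3\sqrt N\omega$ about $\theta_0$. Suppose that for each term there is $\theta_B$ with $y_B(\theta_B)=x_B$ and $\|\theta_B-\theta_0\|\le\omega$. Then $\|\theta_N-\theta_0\|\le\sqrt N\omega$.*

*Proof.* Put $\beta=\sum_B\beta_B$. By (1), both $f_B$ and its gradient vanish at $\theta_B$. Hence $L(\theta_0)\le\beta\omega^2/2$, and $\|\nabla L(\theta)\|\le\beta(\|\theta-\theta_0\|+\omega)$ on $\mathcal B_\rho$.

Assume the claim for all indices up to some $q<N$. The gradient bound gives $\|\theta_{q+1}-\theta_0\|\le(2\sqrt q+1)\omega$, so $\theta_{q+1}\in\mathcal B_\rho$. The descent lemma then gives $\|\theta_{i+1}-\theta_i\|^2\le2\delta(L(\theta_i)-L(\theta_{i+1}))$ for all $i\le q$. By Cauchy–Schwarz,
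$$\|\theta_{q+1}-\theta_0\|^2\le2(q+1)\delta L(\theta_0)\le(q+1)\omega^2.\qquad∎$$

**A wrong model.** Let $E=E_j$ if $\lambda_j$ is real, and $E=E_j+\overline{E_j}$ otherwise. Obtain $\theta_0$ from $\theta^\star$ by setting $A_0=A^\star+2\varepsilon E$. This moves $\lambda_j$ and its conjugate by $2\varepsilon$ and fixes the other eigenvalues. For $o=(a,k,t)$,
$$|y_o(\theta_0)-y_o(\theta^\star)|=(e^{2\varepsilon t}-1)\,\big|(C^\star e^{A^\star t}Es_k^\star)_a\big|\lesssim\varepsilon te^{(\alpha_j+2\varepsilon)t}. \tag{3}$$

Define $\tau$ by
$$e^{\alpha_j\tau}=\frac{c_1}{\varepsilon\log(1/\varepsilon)},$$
where $c_1\le1$ is a small constant. For small $\varepsilon$, the time $\tau$ is large, $\tau\le\alpha_j^{-1}\log(1/\varepsilon)$, and $\varepsilon\tau\le1$. Set
$$x_o=y_o(\theta_0)\ \text{ for }t<\tau,\qquad x_o=y_o(\theta^\star)\ \text{ for }t\ge\tau .$$
By (3), the noise is $\lesssim c_1$. Thus $x$ is a data set if $c_1$ is small enough.

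If $\alpha_p>\alpha_j$, the function $te^{-(\alpha_p-\alpha_j-2\varepsilon)t}$ decreases on $[\tau,\infty)$. Therefore every observation satisfies
$$e^{-\alpha_pt}|x_o-y_o(\theta_0)|\lesssim\varepsilon\chi_p,\qquad\text{where }\ \chi_p=\tau e^{-(\alpha_p-\alpha_j)\tau}. \tag{4}$$
The definition of $\tau$ gives $\chi_p^{-2}\gtrsim\Gamma_{p,j}(\varepsilon)$.

For small $\varepsilon$, every eigenvalue of $A_0$ is at distance at least $2\varepsilon$ from $\lambda_j$, and $A_0$ has the eigenvectors of $A^\star$. By the Bauer–Fike theorem, there is $c_2>0$ such that no matrix within $c_2\varepsilon$ of $A_0$ has an eigenvalue within $\varepsilon$ of $\lambda_j$. Since $\|\theta_0-\theta^\star\|\lesssim\varepsilon$, Lemma 1 with $\rho=\sqrt\varepsilon$ yields:

> $(\ast)$ If $\sqrt N\omega\le c_2\varepsilon$ and each $x_B$ is fitted exactly by a parameter within $\omega$ of $\theta_0$, then $\lambda_j$ is not learned to accuracy $\varepsilon$ in $N$ steps.

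**Fitting one sample.** Let $x_k(t)\in\mathbb R^m$ be a sample and put $z=e^{A_0t}s_k^\star$. Since $E_1z=e^{\lambda_1t}E_1s_k^\star$, we have $\|z\|\gtrsim e^{\alpha_1t}$. In $\theta_0$, replace $C^\star$ by
$$C^\star+(x_k(t)-C^\star z)z^\top/\|z\|^2 .$$
This fits the sample exactly. By (4), the change has norm at most $\omega$, where $\omega$ is a constant multiple of $\varepsilon\chi_1$. By $(\ast)$, learning requires $N\gtrsim\chi_1^{-2}\gtrsim\Gamma_{1,j}(\varepsilon)$. ∎

## B Proof of Theorem 2

We use the Turán–Nazarov inequality (Nazarov, 1993). If $f$ is a linear combination of at most $Q+1$ exponentials $e^{\nu_l\varsigma}$ with $\nu_l\in\mathbb C$, if $I$ is an interval, and if $G\subset I$ has positive measure, then
$$\sup_I|f|\le e^{|I|\max_l|\operatorname{Re}\nu_l|}\,\big(c_0|I|/|G|\big)^{Q}\,\sup_G|f|,$$
where $c_0\ge1$ is an absolute constant.

**Lemma 2.** *Let $f(\varsigma)=1+\sum_{l=1}^Qa_le^{\nu_l\varsigma}$, where $a_l\in\mathbb C$ and $1\le|\nu_l|\le\Omega$ for an integer $\Omega$. Then $\{\varsigma\in[0,1]:|f(\varsigma)|\le\eta\}$ has measure at most $c_Q\,\Omega\,\eta^{1/Q}$, where $c_Q$ depends only on $Q$.*

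*Proof.* Put $h=1/(2Q\Omega)$, and let $\mathsf S$ be the shift by $h$. Then
$$\prod_l(\mathsf S-e^{\nu_lh})f=\prod_l(1-e^{\nu_lh}).$$
Since $h\le|\nu_lh|\le1/2$, we have $|1-e^{\nu_lh}|\ge h/2$ and $1+|e^{\nu_lh}|\le3$. Hence $\sup_I|f|\ge(h/6)^Q$ on every interval $I$ of length $1/\Omega$. By the Turán–Nazarov inequality, the sublevel set occupies at most a fraction $6c_0(e\eta)^{1/Q}/h$ of $I$. Sum over the $\Omega$ intervals that make up $[0,1]$. ∎

For $o=(a,k,t)$, define the contribution of mode $i$ and an integer label by
$$Y_i(o)=(CE_is_k)_a\,e^{\lambda_it},\qquad h(o)=mKt+mk+a .$$
Near $\theta^\star$, we regard $\lambda_i$ and $E_i$ as smooth functions of $\theta$. Distinct observations have distinct labels, and later observations have larger labels.

Given $2p$ distinct observations, list them as $o_1,\dots,o_{2p}$ in decreasing order of label. In this appendix, $t_1\ge\dots\ge t_{2p}$ denote their times. Let $M$ be the $2p\times2p$ matrix whose rows $2i-1$ and $2i$ are $(Y_i(o_l))_l$ and $(h(o_l)Y_i(o_l))_l$. Put
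$$\bar\alpha_l=\alpha_{\lceil l/2\rceil},\qquad S=\sum_l\bar\alpha_lt_l .$$

**Lemma 3.** *There is $b_0=b_0(n)$ such that the following hold at almost every $\theta^\star$. The numbers $e^{\lambda_i}$ are distinct, every $Y_i(o)$ is nonzero, and:*

*(a) $|\det M|\ge T^{-b_0}e^S$ for all large $T$, all $p\le n$ and all choices of $2p$ distinct observations;*

*(b) $|D_i[y](t)|\ge t^{-b_0}e^{(\alpha_1+\dots+\alpha_i)t}$ for all $i\le n$ and all large integers $t$.*

*Proof.* Choose eigenvectors smoothly on a small open set of parameters, so that $(CE_is_k)_a=\xi_{ia}\zeta_{ik}$. The variables $(\lambda,\xi,\zeta)$ are real for real modes and conjugate for conjugate modes. The map from $\theta$ to these variables is a submersion, so it suffices to discard null sets of $(\lambda,\xi,\zeta)$.

After discarding one such set, the $e^{\lambda_i}$ are distinct, all $\xi_{ia}$ and $\zeta_{ik}$ are nonzero, and conjugate modes have adjacent indices. Fix which indices are paired. We keep the indices fixed as the variables move.

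For a real mode put $g_i=-2i$. For a pair $(i,i+1)$ put $g_i=-(2i+1)+\sqrt{-1}$ and $g_{i+1}=\overline{g_i}$. These are Gaussian integers, and $\operatorname{Re}g_i+\operatorname{Im}g_i=-2i$ for every $i$.

(a) Consider the flow
$$\lambda_i\mapsto\lambda_i+mKg_i\varsigma,\qquad\xi_{ia}\mapsto\xi_{ia}e^{ag_i\varsigma},\qquad\zeta_{ik}\mapsto\zeta_{ik}e^{mkg_i\varsigma},\qquad\varsigma\in\mathbb R .$$
It preserves conjugacy and multiplies $Y_i(o)$ by $e^{g_ih(o)\varsigma}$.

Expand $\det M$ along its pairs of rows. There is one term for each ordered partition of the observations into pairs $\{o_i',o_i''\}$, namely
$$\pm\prod_{i\le p}\big(h(o_i')-h(o_i'')\big)\,Y_i(o_i')\,Y_i(o_i'').$$
The flow multiplies this term by $e^{\nu\varsigma}$, where $\nu=\sum_ig_i(h(o_i')+h(o_i''))$ is a Gaussian integer of size $O(T)$. Because the labels are distinct, $\operatorname{Re}\nu+\operatorname{Im}\nu$ is uniquely maximized by the sorted partition, whose pairs are $\{o_{2i-1},o_{2i}\}$. The ratio of $\det M$ to the sorted term therefore has the form in Lemma 2, with $Q=(2n)!$ and $\Omega=O(T)$.

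Take $\eta=T^{-(2n+3)Q}$. There are $O(T^{2n})$ choices of observations, so the set of $\varsigma\in[0,1]$ at which some ratio has modulus at most $\eta$ has measure $O(T^{-2})$. By Borel–Cantelli, almost every $\varsigma$ lies in only finitely many of these sets.

This holds from every starting point. In the local coordinates $(\lambda,\log\xi,\log\zeta)$ the flow is a translation, so Fubini's theorem shows that the exceptional parameters form a null set. The sorted term has modulus $\gtrsim e^S$, which proves (a) with $b_0=(2n+3)Q+1$.

(b) Write $y(t)=\sum_l\gamma_le^{\lambda_lt}$ with $\gamma_l=\xi_{l1}\zeta_{l1}$. The Cauchy–Binet formula gives
$$D_i[y](t)=\sum_{|J|=i}\ \prod_{l\in J}\gamma_le^{\lambda_lt}\prod_{l<l'\text{ in }J}(e^{\lambda_l}-e^{\lambda_{l'}})^2. \tag{5}$$
Use the flow $\xi_{l1}\mapsto\xi_{l1}e^{g_l\varsigma}$. The term indexed by $J$ has frequency $\nu=\sum_{l\in J}g_l$, and $\operatorname{Re}\nu+\operatorname{Im}\nu$ is uniquely maximized by $J=\{1,\dots,i\}$. Repeat the argument with $\Omega=O(1)$ and $\eta=t^{-2Q}$. ∎

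**Lemma 4.** *Let $\theta^\star$ be as in Lemma 3, and put $b_1=b_0+2n+2$. For large $T$, every $p\le n$ and every set $B$ of at most $2p$ observations, the map*
$$\Phi(\theta)=\big(e^{-\alpha_pt}y_o(\theta)\big)_{o=(a,k,t)\in B}$$
*satisfies $\|D\Phi(\theta)^\top v\|\ge T^{-b_1}\|v\|$ for all $v\in\mathbb R^B$ and all $\theta\in\mathcal B_{T^{-b_1}}$.*

*Proof.* By padding $v$ with zeros, we may assume $|B|=2p$. The rates $\alpha_i$ and the sum $S$ are evaluated at $\theta^\star$.

On $\mathcal B_{1/T}$, the entry $M_{ll'}$ is $O(Te^{\bar\alpha_lt_{l'}})$ and its gradient is $O(T^2e^{\bar\alpha_lt_{l'}})$. The rearrangement inequality gives $\|\nabla\det M\|\lesssim T^{2p+1}e^S$. Hence $|\det M|\ge\frac12T^{-b_0}e^S$ on $\mathcal B_{T^{-b_1}}$.

Delete column $l$ and any one row of $M$. The $i$-th largest remaining rate is at most $\bar\alpha_i$, and all times are positive. By rearrangement, the cofactor is $O(T^{2p}e^{S_l})$, where
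$$S_l=\sum_{i<l}\bar\alpha_it_i+\sum_{i>l}\bar\alpha_{i-1}t_i .$$
Since $t_i\le t_l$ for $i>l$,
$$S_l-S=-\bar\alpha_lt_l+\sum_{i>l}(\bar\alpha_{i-1}-\bar\alpha_i)t_i\le-\bar\alpha_{2p}t_l=-\alpha_pt_l .$$
Put $w_l=e^{-\alpha_pt_l}v_l$. Cramer's rule now gives $\|v\|\lesssim T^{b_0+2p}\|Mw\|$.

Finally, each row of $M$ is the derivative of $y_B$ in a complex direction of bounded norm. Row $2i-1$ arises from $\dot C=CE_i$. Row $2i$ arises from
$$\dot A=mKE_i,\qquad\dot C=\operatorname{diag}(1,\dots,m)\,CE_i,\qquad\dot s_k=mkE_is_k .$$
Thus $\|Mw\|\lesssim\|Dy_B^\top w\|=\|D\Phi^\top v\|$, and the claim follows for large $T$. ∎

To prove the theorem, put $b=b_1+1$ and take $\theta_0$ and $x$ from Appendix A. For a term $B$, let $\bar x=(e^{-\alpha_pt}x_o)_{o\in B}$. By (4), $T^{b_1}\|\bar x-\Phi(\theta_0)\|\le\omega$, where $\omega$ is a constant multiple of $T^{b_1}\varepsilon\chi_p$.

Suppose that $\sqrt N\omega\le c_2\varepsilon$. Starting at $\theta_0$, solve
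$$\dot\theta=D\Phi(\theta)^{+}\big(\bar x-\Phi(\theta_0)\big)$$
for unit time, where $+$ denotes the pseudoinverse. By Lemma 4, the speed is at most $\omega\le c_2\varepsilon$ inside $\mathcal B_{T^{-b_1}}$. Since $\varepsilon\le T^{-b_1-1}$, the solution stays in that ball. Its endpoint lies within $\omega$ of $\theta_0$ and satisfies $\Phi=\bar x$, so it fits $x_B$ exactly.

By $(\ast)$, the eigenvalue is not learned. Learning therefore requires $N\gtrsim T^{-2b_1}\chi_p^{-2}\gtrsim T^{-2b}\Gamma_{p,j}(\varepsilon)$. ∎

## C Proof of Theorem 3

Let $\theta^\star$ be as in Lemma 3, and write $y(t)=\sum_j\gamma_je^{\lambda_jt}$. Let $\phi=(\phi_+,\phi_-)\in\mathbb R^{2u}\times\mathbb R^{2n-2u}$ list the pairs $(\gamma_j,\lambda_j)$ for the unstable modes and for the remaining modes, using real and imaginary parts for conjugate modes. The map $\theta\mapsto\phi$ is a smooth submersion near $\theta^\star$.

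Put $R_l(\phi)=F(D_{i_l}[y](t_l))/t_l$, and define $R^x$ in the same way from the data. Then $L=\|R(\phi)-R^x\|^2$. Let
$$d_j=\min\big(1,e^{(\alpha_j-\alpha_p)\tau}\big),$$
and let $\Delta$ be the diagonal matrix that multiplies the coordinates of each unstable mode $j$ by $d_j$. Define the square matrix $V(\phi)$ by $\partial R/\partial\phi_+=V\Delta$, and put $V^\star=V(\phi^\star)$. We write $s_{\min}$ for the smallest singular value.

**Lemma 5.** *There is $\kappa=\kappa(n)\ge2$ such that, for large $\tau$ and $\psi=\tau^\kappa$, the following hold for all $p\le u$ and all data sets, on a ball about $\phi^\star$ of radius at most $1$ that contains $\phi(\mathcal B_{1/\psi})$.*

1. *$D_i[y](t)\ne0$ for $i\le u$ and integers $\tau\le t\le\tau+2u$.*
2. *$\|V\|\le\psi$, $\|V^{-1}\|\le\psi$, and $\|V-V^\star\|\le s_{\min}(V^\star)/10$.*
3. *Both $\|\partial R/\partial\phi_-\|$ and $\|R^x-R(\phi^\star)\|$ are at most $\psi e^{-\alpha_p\tau}$.*
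4. *On $\mathcal B_{1/\psi}$, we have $L\le\psi^2$ and $\sum_B\beta_B\le\psi$.*

*Proof.* Write "poly" for a power of $\tau$ whose exponent depends only on $n$. Put $G_i=e^{(\alpha_1+\dots+\alpha_i)\tau}$, so that $1=G_0\le\dots\le G_u$.

*Derivatives.* Within distance $1/\tau$ of $\phi^\star$, formula (5) bounds $D_i$ and its first two derivatives by $\mathrm{poly}\cdot G_i$. A derivative in a coordinate of mode $j$ retains only the sets $J$ containing $j$ or its conjugate. It therefore gains the factor $\min(1,e^{(\alpha_j-\alpha_i)\tau})$, which is at most $d_j$ when $i\le p$.

By Lemma 3(b), $|D_i|\ge G_i/\mathrm{poly}$ on a ball of radius $1/\mathrm{poly}$. Away from zero, $F'(\xi)=1/(1+|\xi|)$ and $|F''|=(F')^2$. Hence each first or second derivative of $R$ that involves mode $j$ is at most $\mathrm{poly}\cdot d_j$ on that ball. It follows that both the norm and the Lipschitz constant of $V$ are at most poly. For $j>u$ we have $d_j\le e^{-\alpha_p\tau}$, which bounds $\partial R/\partial\phi_-$.

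*Noise.* By Cauchy–Binet, each minor of order $i'$ of the noise-free Hankel matrices is $O(G_{i'})$. Expanding the determinant in the noise shows that the noise changes $D_i$ by $O(G_{i-1})=O(G_ie^{-\alpha_i\tau})$. The mean value theorem gives $\|R^x-R(\phi^\star)\|\le\mathrm{poly}\cdot e^{-\alpha_p\tau}$. Together with the derivative bounds, this shows that $L$ and the Hessians of its terms are at most poly.

*Invertibility.* Let $\mathbf y=(y(\tau),\dots,y(\tau+2u-1))$. The matrix $\partial R/\partial\mathbf y$ is lower triangular. Its $l$-th diagonal entry has modulus
$$\frac{|D_{i_l-1}[y](t_l)|}{t_l\,(1+|D_{i_l}[y](t_l)|)}\ge\frac{e^{-\alpha_{i_l}\tau}}{\mathrm{poly}} .$$
Up to a fixed invertible change of columns, $\partial\mathbf y/\partial\phi_+$ has columns $(e^{\lambda_jt})_t$ and $(\gamma_jte^{\lambda_jt})_t$. Its determinant is therefore a constant multiple of $\prod_{j\le u}\gamma_je^{2\lambda_j\tau}$ times the confluent Vandermonde determinant $\det[e^{\lambda_jl},\,le^{\lambda_jl}]_{0\le l<2u}$. The latter is nonzero and independent of $\tau$. At $\phi^\star$ we obtain
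$$|\det(V^\star\Delta)|\ge\frac1{\mathrm{poly}}\prod_{p<j\le u}e^{2(\alpha_j-\alpha_p)\tau}=\frac{\det\Delta}{\mathrm{poly}} .$$
Since $\|V^\star\|\le\mathrm{poly}$, this gives $s_{\min}(V^\star)\ge1/\mathrm{poly}$. Shrinking the ball by a polynomial factor gives item 2. Finally, choose $\kappa$ larger than all the exponents that have occurred. ∎

Put $e=\phi_+-\phi_+^\star$, $\varrho=R(\phi)-R^x$, $d=d_u$ and $w_0=2\psi e^{-\alpha_p\tau}$. Let $g=\nabla_{\phi_+}L=2\Delta V^\top\varrho$. All estimates below are for $\theta\in\mathcal B_{1/\psi}$ and large $\tau$.

**Size of the gradient.** Lemma 5 gives
$$2d\sqrt L/\psi\le\|g\|\le2\psi\sqrt L . \tag{6}$$
It also gives $\|\nabla_{\phi_-}L\|\le2\psi e^{-\alpha_p\tau}\sqrt L\le\psi^2e^{-\alpha_u\tau}\|g\|\le\|g\|/\psi$. Let $\Pi=D\phi_+(\theta^\star)$, which has full row rank. Then
$$\nabla_\theta L=\Pi^\top g+O(\|g\|/\psi),\qquad\|\nabla_\theta L\|\asymp\|g\| . \tag{7}$$

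**Direction of the gradient.** Integrating in $\phi_+$ gives $\varrho=\bar V\Delta e+w$. Here $\bar V$ is an average of values of $V$, and $w=R(\phi_+^\star,\phi_-)-R^x$ has norm at most $w_0$. Since $s_{\min}(\bar V)\ge0.9\,s_{\min}(V^\star)$,
$$\|\Delta e\|\le2\psi(\sqrt L+w_0). \tag{8}$$
For the same reason, $\|(V-\bar V)\Delta e\|\le\frac29\|\varrho-w\|$. Now write $V\Delta e=\varrho-w+(V-\bar V)\Delta e$. If $\sqrt L\ge5w_0$, then
$$\langle g,e\rangle=2\langle\varrho,V\Delta e\rangle\ge2\Big(1-\frac15-\frac29\cdot\frac65\Big)L\ge L . \tag{9}$$

**The iterates stay in the ball.** Recall that $\delta=\psi^{-4}$, which is admissible by Lemma 5, and that $\theta_0\in\mathcal B_{\psi^{-2}}$. We show by induction that all iterates lie in $\mathcal B_{1/(2\psi)}$.

By (6) and (7), a step from this ball has length $\eta_q=\delta\|\nabla_\theta L(\theta_q)\|\lesssim\psi^{-2}$. It therefore stays in $\mathcal B_{1/\psi}$, and the descent lemma gives
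$$L_q-L_{q+1}\ge\tfrac12\,\eta_q\|\nabla_\theta L(\theta_q)\| . \tag{10}$$
In particular, $L_q$ is nonincreasing. We bound the total length of the steps taken so far, in two phases.

*First phase: $\sqrt{L_q}\ge5w_0$.* Put $z_q=1-L_{q+1}/L_q$. By (7), (9) and (10), $\eta_q\lesssim\|e_q\|z_q$. Bound the last $z_q$ by $1$ and the others by $\log(L_q/L_{q+1})$. This gives
$$\sum_qz_q\le1+\log\frac{\psi^2}{25w_0^2}\lesssim\tau .$$

Let $P=\Pi\Pi^\top$ and $\|v\|_*^2=v^\top P^{-1}v$. By (7), $e_{q+1}=e_q-\delta Pg_q+O(\eta_q/\psi)$. By (6) and (9),
$$\|e_q-\delta Pg_q\|_*^2\le\|e_q\|_*^2-2\delta L_q+O(\delta^2\psi^2L_q)\le\|e_q\|_*^2 .$$
Hence $\|e_{q+1}\|_*\le(1+O(z_q/\psi))\|e_q\|_*$. Since $\psi\ge\tau^2$, it follows that $\|e_q\|_*\le2\|e_0\|_*\lesssim\psi^{-2}$. The first phase thus has total length $O(\tau\psi^{-2})$.

*Second phase: $\sqrt{L_q}<5w_0$.* At every step, (6), (7) and (10) give
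$$\eta_q\lesssim\psi d^{-1}\big(\sqrt{L_q}-\sqrt{L_{q+1}}\big). \tag{11}$$
The second phase therefore has total length $O(\psi d^{-1}w_0)=O(\psi^2e^{-\alpha_u\tau})$.

Both lengths and the initial distance are $o(1/\psi)$. This closes the induction.

**Convergence.** By (6), (7) and (10), $L_{q+1}\le(1-cd^2\psi^{-6})L_q$ for some $c>0$. By (11), the iterates converge to a point $\theta_\infty$ of zero loss. For $N\ge\psi^7d^{-2}$,
$$\|\theta_N-\theta_\infty\|\lesssim\psi^2d^{-1}e^{-c\psi/2}\le e^{-\alpha_1\tau}. \tag{12}$$

**Accuracy of the limit.** Since $F$ is injective, all $2u$ determinants of the model $\theta_\infty$ equal those of the data. The $l$-th determinant is affine in the sample at time $\tau+l-1$, with the nonzero coefficient $D_{i_l-1}[y](t_l)$, and it involves no later sample. By induction on $l$, the model equals the data at times $\tau,\dots,\tau+2u-1$.

Consequently the loss (2) with $p=1$ also vanishes at $\theta_\infty$. Apply (8) to that loss, for which $d_j=e^{(\alpha_j-\alpha_1)\tau}$ and $w_0=2\psi e^{-\alpha_1\tau}$. We obtain
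$$|\lambda_j(\theta_\infty)-\lambda_j|\le4\psi^2e^{-\alpha_j\tau}\qquad(j\le u).$$
Together with (12), this gives $|\lambda_j(\theta_N)-\lambda_j|\le\psi^3e^{-\alpha_j\tau}$. ∎

## D Proof of Theorem 4

All derivatives are taken at $(\theta^\star,y(\theta^\star))$. Take $E$, $\tau$ and $\chi_p$ from Appendix A. Let $\Theta$ be the parameter direction $\dot A=E$. Split $Dy\,\Theta=v'+v''$ into its parts at times $t<\tau$ and $t\ge\tau$.

Every $\theta$ is a fixed point of the iteration for the data $y(\theta)$. Hence $D\hat\alpha[\Theta,v'+v'']=1$. Also $\|v'\|\lesssim\tau e^{\alpha_j\tau}\lesssim c_1/\varepsilon$. For small $c_1$ and $\varepsilon$, the hypothesis gives $|D\hat\alpha[\Theta,v']|\le1/2$. Thus $D\hat\alpha[0,v'']\ge1/2$, and the derivative $\dot\theta_N$ of $\theta_N$ in the direction $(0,v'')$ satisfies
$$\|\dot\theta_N\|\gtrsim1. \tag{13}$$

For each term there is $\Theta_B$ with $Dy_B\Theta_B=v''_B$ and $\|\Theta_B\|\le\omega$. For per-sample losses, perturbing $C$ as in Appendix A gives $\omega\lesssim\chi_1$. For losses of order $2p$, Lemma 4 gives $\omega\lesssim T^{b_1}\chi_p$.

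Let $H_B\succeq0$ be the Hessian of $f_B$ in $\theta$. Differentiate the identity $\nabla_\theta f_B(\theta;y_B(\theta))=0$ along $\Theta_B$. This shows that the derivative of $\nabla_\theta L$ in the data direction $v''$ is $-g$, where $g=\sum_BH_B\Theta_B$. By Cauchy–Schwarz,
$$\langle\xi,g\rangle^2\le(\xi^\top H\xi)\sum_B\Theta_B^\top H_B\Theta_B\le(\xi^\top H\xi)\,\omega^2\operatorname{tr}H\qquad\text{for all }\xi .$$
So $g=H^{1/2}g'$ for some $g'$ in the range of $H$, with $\delta\|g'\|^2\le\omega^2\delta\operatorname{tr}H\lesssim\omega^2$.

The derivatives of the iterates satisfy
$$\dot\theta_{q+1}=\dot\theta_q-\delta(H\dot\theta_q-g)+\mu(\dot\theta_q-\dot\theta_{q-1}),\qquad\dot\theta_{-1}=\dot\theta_0=0 .$$
Diagonalizing $\delta H$ gives
$$\|\dot\theta_N\|\lesssim\omega\sup_{0<z\le2(1+\mu)}\frac{|1-\pi_N(z)|}{\sqrt z}, \tag{14}$$
where $\pi_{-1}=\pi_0=1$ and $\pi_{q+1}=(1+\mu-z)\pi_q-\mu\pi_{q-1}$.

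If $\mu=0$, then $|1-\pi_N|\le\min(2,Nz)\le\sqrt{2Nz}$. With (13) and (14), this gives $N\gtrsim\omega^{-2}$.

For general $\mu$, put
$$W_q=\Big(\frac{1+\mu}2-\frac z4\Big)(\pi_q-\pi_{q-1})^2+\frac z4(\pi_q+\pi_{q-1})^2 .$$
Both summands are nonnegative. The recursion gives $W_{q+1}-W_q=-\frac{1-\mu}2(\pi_{q+1}-\pi_{q-1})^2$, so $W_q\le W_0=z$. If $z\le1$, then $|\pi_q-\pi_{q-1}|\le2\sqrt z$, and hence $|1-\pi_N|\le2N\sqrt z$. If $z\ge1$, then $|\pi_q+\pi_{q-1}|\le2$, and hence $|1-\pi_N|\le2N+2$. The supremum in (14) is therefore at most $4N$, and $N^2\gtrsim\omega^{-2}$.

In both cases, $\chi_p^{-2}\gtrsim\Gamma_{p,j}(\varepsilon)$ gives the stated bounds. ∎
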